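\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\lest}{\le_{\rm st}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A short pathwise proof of flow ordering in linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leskel\"a showed that two nonexplosive Markovian open linear queueing networks with the same initial distribution have stochastically ordered flows, provided that their rates satisfy a comparison condition at each link. His proof builds a joint Markov process of two populations and two flow vectors, and checks in three cases that a suitable relation is absorbing. This note proves the full theorem by giving both networks the same work requirements and looking at the first job that would be late. The comparison is deterministic and has a single case. It also allows weaker conditions on the first and the last link.
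\end{abstract}

\section{Introduction}

\subsection{Pathwise ordering of network flows}

The throughput of an intractable queueing network can often be bounded by that of a tractable one, even when the queue lengths of the two are not ordered. For open linear networks with state-dependent rates, Leskel\"a \cite[Theorem~3.1]{Leskela_2014} gave conditions on the rates under which such a bound holds for the entire flow counting processes, in the strong stochastic order. His proof assigns transition rates to a pair of augmented networks and shows that the pair cannot leave a certain set. General comparison criteria for Markov jump processes \cite{Campos_2023,Cappelletti_2026,Leskela_2010} are likewise concerned with relations preserved by a Markov coupling. This note gives a proof in which joint transition rates never appear. Each network runs on its own, from a shared list of work requirements, and the two paths are compared afterwards.

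The tools are classical. Driving a jump process by work requirements is Kurtz's random time change \cite[Chapter~6]{Ethier_Kurtz_1986}, and sharing them between two models is known in simulation as the common reaction path method \cite{Anderson_Koyama_2014,Rathinam_2010}. Comparing event times under common service requirements is an established way to prove monotonicity of throughput; see Adan and van der Wal \cite{Adan_VanDerWal_1989}, Tsoucas and Walrand \cite{Tsoucas_Walrand_1989}, and especially the general theory of Glasserman and Yao \cite{Glasserman_Yao_1992}. The use of flow balance at a link where two counters agree is taken from \cite{Leskela_2014}. The contribution here is to combine these ideas into a short proof of Leskel\"a's theorem. No comparison result from the literature is used.

\subsection{Motivating example}
\label{sec:Example}

The example behind the theorem is due to van Dijk and van der Wal \cite{VanDijk_VanDerWal_1989}. Two queues in series have capacities $s_1,s_2$, offered arrival rate $\beta$, and nondecreasing service rates $\delta_1,\delta_2$ vanishing at zero. In state $x=(x_1,x_2)$, jobs enter, move on, and leave at rates
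\begin{equation}
 \label{eq:Original}
 \mu_0'(x) = \beta\, 1(x_1<s_1), \quad
 \mu_1'(x) = \delta_1(x_1)\, 1(x_2<s_2), \quad
 \mu_2'(x) = \delta_2(x_2).
\end{equation}
A balanced variant with a product-form equilibrium has rates
\begin{equation}
 \label{eq:Balanced}
 \mu_0(x) = \mu_0'(x)\, 1(x_2<s_2), \quad
 \mu_1(x) = \mu_1'(x), \quad
 \mu_2(x) = \mu_2'(x)\, 1(x_1<s_1).
\end{equation}
One expects the balanced network to accept fewer jobs. The difficulty, pointed out in \cite{Leskela_2014}, is that it may have room at times when the original network is full, and then it accepts jobs faster. This does not matter if we follow one job at a time. The speeds of a link need to be compared only while both networks are working on the same job there, and during that period the balanced network turns out never to be faster.

\section{Linear network processes}

\subsection{Markov dynamics}

An open linear network has nodes $1,\dots,n$ and an outside node $0$. Indices are read modulo $n+1$, and \emph{link $i$} leads from node $i$ to node $i+1$. The population is a Markov jump process $X$ in a set $S \subset \Z_+^n$ with transitions
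\begin{equation}
 \label{eq:Dynamics}
 x \mapsto x - e_i + e_{i+1} \quad \text{at rate } \mu_i(x), \qquad i=0,\dots,n,
\end{equation}
where $e_1,\dots,e_n$ are the unit vectors and $e_0=0$. Thus $\mu_0$ is the arrival rate, written $\lambda$ in \cite{Leskela_2014}. As in that paper, transitions out of $S$ have rate zero and $X$ is assumed nonexplosive. The rates may be unbounded and may depend on the whole state.

Let $T_{i,k} \in (0,\infty]$ be the time of the $k$-th crossing of link $i$, and put $T_{i,0}=0$. The \emph{flow} $F=(F_0,\dots,F_n)$ is given by $F_i(t) = \#\{k \ge 1: T_{i,k} \le t\}$.

\subsection{Flow balance}

We give the outside node the population $x_0 = -(x_1+\dots+x_n)$, which closes the line into a ring. Every node then has one incoming and one outgoing link, and
\begin{equation}
 \label{eq:Balance}
 X_i(t) = X_i(0) + F_{i-1}(t) - F_i(t), \qquad i=0,\dots,n.
\end{equation}

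\subsection{Work requirements}
\label{sec:Work}

We use the usual queueing description of \eqref{eq:Dynamics}. The $k$-th crossing of link $i$ requires an amount of work $\sigma_{i,k}$. These amounts are exponential with mean one, and independent of each other and of $X(0)$. Link $i$ works on its crossings one after another at speed $\mu_i(X(t))$, so that
\begin{equation}
 \label{eq:Work}
 T_{i,k} = \inf\Big\{ t \ge T_{i,k-1}: \ \int_{T_{i,k-1}}^t \mu_i(X(u))\,du \ge \sigma_{i,k} \Big\},
 \qquad \inf\emptyset=\infty.
\end{equation}

To recall why this yields \eqref{eq:Dynamics}, suppose that the network has just entered state $x$ and that, given its path so far, the remaining amounts of work $R_0,\dots,R_n$ on the current crossings are independent unit exponentials. This is true at time zero. The next jump is decided by a race between the independent exponential times $R_i/\mu_i(x)$ of rates $\mu_i(x)$, where $R_i/0=\infty$, exactly as \eqref{eq:Dynamics} prescribes. Given the winner and the duration of the race, the other links are left with independent unit exponential amounts by memorylessness, and the winner takes a fresh one. The claim follows by induction on the jumps.

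\subsection{Stochastic ordering}

For random processes $A$ and $B$, the strong stochastic order $A \lest B$ means that $\E\phi(A(t_1),\dots,A(t_m)) \le \E\phi(B(t_1),\dots,B(t_m))$ for all times $t_1,\dots,t_m$ and all coordinatewise nondecreasing $\phi$ such that both sides exist. It clearly holds if the processes can be realized so that almost surely $A(t) \le B(t)$ for all $t$.

\section{Comparison of two networks}

\subsection{Strong ordering of flows}

Let $X$ and $X'$ be two nonexplosive networks as above, on the same nodes, with possibly different state spaces $S$ and $S'$. Primes mark the quantities of $X'$.

\begin{theorem}
\label{the:Main}
Suppose that $X(0)$ and $X'(0)$ have the same distribution, and that
\begin{equation}
 \label{eq:Condition}
 x_i \le x_i' \ \text{ and } \ x_{i+1} \ge x_{i+1}'
 \quad \implies \quad \mu_i(x) \le \mu_i'(x')
\end{equation}
for all $x \in S$, $x' \in S'$ and $i=0,\dots,n$. Then the networks can be realized so that almost surely $F_i(t) \le F_i'(t)$ for all $i$ and all $t \ge 0$. In particular, $(F_i(t))_{t \ge 0} \lest (F_i'(t))_{t \ge 0}$ for every link $i$.
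\end{theorem}

The three hypotheses of \cite[Theorem~3.1]{Leskela_2014} are the cases $i=0$, $0<i<n$ and $i=n$ of \eqref{eq:Condition}, with the inequality between $x_0$ and $x_0'$ deleted from the premise.\footnote{The statement there has the misprint $x' \in S$ for $x' \in S'$.} They imply \eqref{eq:Condition}, so Theorem~\ref{the:Main} contains that result.

\begin{proof}
Run both networks from the same initial state with the same work requirements. It suffices to show that $T_{i,k}' \le T_{i,k}$ for all $i$ and $k$. If this fails, choose a pair with $T_{i,k} < T_{i,k}'$ for which $t = T_{i,k}$ is smallest, as we may by nonexplosion. Let $s = T_{i,k-1} < t$.

By minimality, $F_j \le F_j'$ on $[0,t)$ for every $j$. On $[s,t)$ we therefore have $k-1 = F_i \le F_i' < k$, so that link $i$ is working on its $k$-th crossing in both networks. As $F_i=F_i'$ on this interval, \eqref{eq:Balance} gives there
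\[
 X_i' - X_i = F_{i-1}' - F_{i-1} \ge 0,
 \qquad
 X_{i+1} - X_{i+1}' = F_{i+1}' - F_{i+1} \ge 0.
\]
Hence by \eqref{eq:Work} and \eqref{eq:Condition},
\[
 \sigma_{i,k} = \int_s^t \mu_i(X(u))\,du \le \int_s^t \mu_i'(X'(u))\,du.
\]
So $X'$ too has done the work for this crossing by time $t$, contradicting $T_{i,k}' > t$.
\end{proof}

\begin{remark}
\label{rem:Deterministic}
The comparison of crossing times involves no probability. Under \eqref{eq:Condition} it holds for any common initial state and any common numbers $\sigma_{i,k}>0$, provided that the two paths obey \eqref{eq:Balance} and \eqref{eq:Work}, stay in $S$ and $S'$, and make finitely many crossings in bounded time. Different links may be crossed simultaneously.
\end{remark}

\subsection{Relation to the state--flow coupling}

The proof in \cite{Leskela_2014} makes $(X,F,X',F')$ a Markov process with three kinds of transition per link, whose marginals have to be identified. It then defines a relation consisting of $n+1$ inequalities and $n$ balance equations, and shows that this relation is absorbing by separate arguments for the first link, the inner links and the last link.

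Of these steps, the proof above keeps only the flow balance computation. The augmented state space, the joint rates and the absorbing relation are replaced by the observation that a link which starts a task no later, and works no slower, finishes no later. The three cases become one because a ring has no boundary. The only probabilistic input is the description of a single network in Sec.~\ref{sec:Work}. The two couplings are also different: here a link may carry different amounts of unfinished work in the two networks, and nothing forces them to jump together.

\section{Application: Throughput bounds for queues in series}

Consider the networks of Sec.~\ref{sec:Example} on $S=S'=\{0,\dots,s_1\}\times\{0,\dots,s_2\}$, started from the same state. The premise of \eqref{eq:Condition} gives $\mu_i'(x) \le \mu_i'(x')$ for each of the rates \eqref{eq:Original}, and $\mu_i(x) \le \mu_i'(x)$ by \eqref{eq:Balanced}. Thus \eqref{eq:Condition} holds, and Theorem~\ref{the:Main} recovers the conclusion of \cite{Leskela_2014} that the balanced network has stochastically smaller flows.

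The same bound holds if the service requirements $\sigma_{1,k}$ and $\sigma_{2,k}$ are arbitrary strictly positive numbers, while the $\sigma_{0,k}$ remain exponential. Each node is then a single server which handles one job at a time, at the stated speed, and resumes its work after being halted. Indeed, a crossing is completed only when the speed just before it is nonzero, so both paths stay in $S$, even if crossings coincide. They do not explode, because the arrival speed is at most $\beta$ and no flow exceeds the number of arrivals by more than $s_1+s_2$. Hence Remark~\ref{rem:Deterministic} applies.

The weaker hypothesis at link $0$ also admits limits on the total population. Let $n \ge 2$, $\beta>0$ and $S=S'=\Z_+^n$. For $i \ge 1$ let $\mu_i(x)=\mu_i'(x)=\delta_i(x_i)$, with $\delta_i$ nondecreasing and $\delta_i(0)=0$, and for integers $1 \le K \le K'$ let
\[
 \mu_0(x) = \beta\,1(x_1+\dots+x_n<K), \qquad \mu_0'(x) = \beta\,1(x_1+\dots+x_n<K').
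\]
Since $x_0 \le x_0'$ says that $x$ holds at least as many jobs as $x'$, condition \eqref{eq:Condition} is satisfied, and the flows are ordered for any common initial distribution. The arrival condition of \cite{Leskela_2014} fails here, at $x=0$ and $x'=K'e_2$.

\section{Conclusions}

Under the rate condition \eqref{eq:Condition}, flow ordering in open linear networks is a property of individual paths: given the same initial state and the same work, the primed network makes every crossing no later than the unprimed one. Exponential distributions serve only to identify these paths with the Markov model. The argument relies on each node having exactly one incoming and one outgoing link, and it does not address the networks with two-way flows or general topology that were left open in \cite{Leskela_2014}.

\end{document}
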